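\documentclass[12pt,twoside]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Conditional independence in correlation models]{Conditional independence in copula models indexed by correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

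\begin{document}

\begin{abstract}
Copula models such as the Gaussian and the $t$ assign a distribution to every positive definite correlation matrix, in every dimension, consistently with taking margins. We ask when a zero partial correlation in such a model can mean conditional independence. We assume that the densities are positive, and that some fixed function of one variable has a nondecreasing, nonconstant regression on another whenever their correlation parameter is positive. All normal scale mixtures with finite variance qualify. We prove that if a single trivariate member with positive correlations and a zero partial correlation has the corresponding conditional independence, then the entire model consists of Gaussian, chi-square or reflected chi-square copulas, evaluated at a fixed entrywise power of the matrix. Under the same assumptions this settles the question for every connected incomplete graph. On a block graph exactly these models are Markov. On any other such graph only the usual Gaussian copula model is Markov. None of these models has tail dependence.
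\end{abstract}

\maketitle

\section{Introduction}

Graphical models for continuous data are often built from a family of distributions with a correlation matrix $\Sigma$ as its parameter. Examples are the nonparanormal \citep{LLW}, the multivariate $t$ \citep{FD}, and the elliptical and transelliptical families \citep{VF,LHZ}. The graph is read from the zeros of $K=\Sigma^{-1}$, that is, from the vanishing partial correlations. In the nonparanormal model a missing edge is a conditional independence. In a non-Gaussian elliptical model it never is \citep[Theorem~3]{BSS}. \citet{RZ} identified the weaker statements that a missing edge makes in the (trans)elliptical case. They also showed that, outside the Gaussian copula, a missing edge is incompatible there with total positivity and with the conditionally increasing property.

These results do not say whether ellipticity is to blame. Some other family might keep the convenient parametrization, allow for tail dependence or asymmetry, and still give missing edges their usual meaning. In this paper we find all such families, under two mild conditions. We start from the feature that makes the parametrization convenient.

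\begin{defn}\label{def:model}
A \emph{correlation model} assigns a $d$-variate copula $C_\Sigma$ to every positive definite $d\times d$ correlation matrix $\Sigma$, for every $d\geq1$, subject to the following rule. If $U\sim C_\Sigma$ and $I$ is an ordered list of distinct indices, then $U_I\sim C_{\Sigma_{II}}$.
\end{defn}

Here $\Sigma$ is only a parameter. We do not require it to be the correlation matrix of $U$ or of any transform of $U$. Write $C_\rho$ for the bivariate member with $\Sigma_{12}=\rho$. Our two conditions are as follows.
\begin{enumerate}
\item[(A1)] Every $C_\Sigma$ has a density that is positive almost everywhere.
\item[(A2)] There is $h\in L^2(0,1)$ such that, under $C_\rho$ for every $\rho\in(0,1)$, the regression $u\mapsto\E(h(U_1)\mid U_2=u)$ is nondecreasing and not constant, up to null sets.
\end{enumerate}
Condition (A1) is customary for graphical models. Condition (A2) asks that a positive parameter express some positive dependence. It holds for the copulas of any normal scale mixture with finite variance, because regressions are then linear. It also holds if each $C_\rho$ with $\rho>0$ is conditionally increasing and differs from the independence copula. We assume no smoothness of the densities and no continuity in $\Sigma$.

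Let $\Sigma^{\circ p}$ denote the entrywise $p$th power of $\Sigma$. For an integer $p\geq 1$ it is again a positive definite correlation matrix.

\begin{defn}\label{def:list}
Fix integers $k,p\geq1$. Let $Z_1,\ldots,Z_d\in\R^k$ be jointly Gaussian and centered, with $\cov(Z_i,Z_j)=\Sigma_{ij}^p\,I_k$. The \emph{Gaussian model} $\cN_p$ takes $k=1$ and assigns to $\Sigma$ the copula of $(Z_1,\ldots,Z_d)$. The \emph{chi-square model} $\cX^+_{k,p}$ and the \emph{reflected chi-square model} $\cX^-_{k,p}$ assign to $\Sigma$ the copulas of $\pm(|Z_1|^2,\ldots,|Z_d|^2)$.
\end{defn}

Thus $\cN_1$ is the nonparanormal model. Our main result, Theorem~\ref{th:main}, shows that one conditional independence determines a model in all dimensions, up to the choices in Definition~\ref{def:list}.
\begin{quote}
Suppose that a correlation model satisfies (A1) and (A2), and that $U_1\indep U_3\mid U_2$ for \textbf{one} $3\times3$ matrix with positive entries and $\Sigma_{13}=\Sigma_{12}\Sigma_{23}$. Then the model is $\cN_p$, $\cX^+_{k,p}$ or $\cX^-_{k,p}$.
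\end{quote}

Call a model \emph{$G$-Markov} if $C_\Sigma$ is Markov with respect to the graph $G$ whenever $K$ vanishes on the missing edges of $G$. Recall that $G$ is a \emph{block graph} if the vertices of each of its cycles form a clique. Trees are the basic example. Theorem~\ref{th:graphs} gives the answer graph by graph.
\begin{quote}
Assume (A1) and (A2), and let $G$ be connected and not complete. If $G$ is a block graph, the $G$-Markov models are exactly $\cN_p$ and $\cX^\pm_{k,p}$. Otherwise the only $G$-Markov model is $\cN_1$.
\end{quote}
So the difficulty is not caused by ellipticity. Within this class of models, a Markov interpretation of any such graph excludes tail dependence (Corollary~\ref{cor:tails}). Non-Gaussian copulas do survive on block graphs, and none survives on a four-cycle.

The closest earlier results that we know work within a given class of distributions. Those of \citet{BSS} and \citet{RZ} assume ellipticity, but they apply to a single distribution in a fixed dimension, whereas we need a model in all dimensions. \citet{SJC} determine the Archimedean copulas and normal scale mixtures whose conditional copulas do not depend on the conditioning values. \citet{Joe97} lists closure under margins and a wide range of dependence among the desirable properties of a multivariate family. The pair-copula constructions of \citet{Joe96} have one parameter for each pair and allow both tail dependence and conditional independence, but they give up closure under margins. The chi-square models themselves are not new. They are the copulas of the gamma distributions of \citet{KP}, and are used in spatial statistics \citep{Bar,QRT}. The tree case of these distributions was studied by \citet{Roy}. Our contribution is that the list is complete.

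The proof starts from the Schoenberg--Rudin theorem, which expands the conditional expectation operator of $C_\rho$ in powers of $\rho$. One conditional independence forces the coefficients to be projections. Kallenberg's representation of rotatable random functionals then realizes an eigenfunction as a polynomial in Gaussian variables. L\"uroth's theorem shows that the squared gradient of the lowest such polynomial is an affine function of the polynomial itself, and we solve this equation. The link between an affine squared gradient and the normal and gamma laws is familiar from polynomial diffusions \citep{Maz} and from Stein's method on Wiener chaos \citep{NP}.

Section~\ref{sec:review} collects the tools. Section~\ref{sec:main} proves the classification. Section~\ref{sec:graphs} treats general graphs, positive dependence and tails. The examples in Section~\ref{sec:examples} show what happens without our assumptions. Throughout, $U$ has uniform margins, and $Z$ and $\zeta$ are Gaussian.

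\section{Correlation models}\label{sec:review}

\subsection{Conditional expectation operators}

Given a correlation model, define an operator on $L^2(0,1)$ by
$$
T(\rho)h\,(u)=\E(h(U_1)\mid U_2=u),\qquad (U_1,U_2)\sim C_\rho .
$$
The pair $(U_1,U_2)$ is exchangeable, so $T(\rho)$ is a self-adjoint contraction.

\begin{lem}[\citealp{Sch,Rud}]\label{lem:rudin}
Let $\phi:(-1,1)\to\R$. Suppose that $(\phi(a_{ij}))$ is positive semidefinite for every positive semidefinite matrix $(a_{ij})$, of any size, with entries in $(-1,1)$. Then $\phi(\rho)=\sum_{m\geq0}c_m\rho^m$ on $(-1,1)$, with all $c_m\geq0$.
\end{lem}

\begin{prop}\label{prop:series}
For every correlation model there are positive semidefinite operators $P_0,P_1,\ldots$ with $\sum_mP_m\leq I$ such that $T(\rho)=\sum_{m\geq0}\rho^mP_m$ for $|\rho|<1$.
\end{prop}

\begin{proof}
Fix $h\in L^2(0,1)$ and put $\phi(\rho)=\ip{h}{T(\rho)h}$. Let $(a_{ij})$ be as in Lemma~\ref{lem:rudin}. On the pairs $(i,s)$ with $1\leq s\leq M$, consider the matrix with unit diagonal and with entry $a_{ij}$ at distinct pairs $(i,s)$ and $(j,t)$. It is the sum of a positive semidefinite matrix and the diagonal matrix with entries $1-a_{ii}>0$, so it indexes a member of the model. Under this member, the matrix of second moments of the averages $M^{-1}\sum_sh(U_{i,s})$ tends to $(\phi(a_{ij}))$ as $M\to\infty$.

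Lemma~\ref{lem:rudin} now gives $\phi(\rho)=\sum_mc_m(h)\rho^m$ with $c_m(h)\geq0$. Letting $\rho\uparrow1$ gives $\sum_mc_m(h)\leq\|h\|^2$. By uniqueness of power series coefficients each $c_m$ is a quadratic form. Let $P_m$ be its operator.
\end{proof}

\subsection{Polynomials in Gaussian variables}\label{sec:poly}

Fix $n\geq1$. Let $\zeta=(\zeta_j)$ be a sequence of independent standard normal variables. Give $\zeta_j$ a weight $r_j\in\{1,\ldots,n\}$, with each weight used infinitely often. The products of monic Hermite polynomials $\He_\kappa=\prod_j\He_{\kappa_j}(\zeta_j)$, over finitely supported multi-indices $\kappa$, form an orthogonal basis of $L^2(\zeta)$. We say that $\He_\kappa$ has \emph{order} $\sum_j\kappa_j$ and \emph{weight} $\sum_jr_j\kappa_j$.

Let $\cH_m$ be the closed span of the basis elements of weight $m$, and let $\Pi_m$ be the projection onto $\cH_m$. Let $\cP$ be the set of finite sums of elements of the spaces $\cH_m$. For nonzero $F\in\cP$, write $\deg F$ for the largest $m$ with $\Pi_mF\neq0$. The order of $F$ is the largest order in its expansion. Since the weights are bounded, $\cP$ is the usual space of finite sums of multiple Wiener--It\^o integrals. We write $\partial_j$ for the derivative in $\zeta_j$.

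\begin{lem}\label{lem:poly}
\begin{enumerate}
\item[(i)] $\cP$ is an algebra, and $\deg(FQ)=\deg F+\deg Q$ for nonzero $F,Q\in\cP$.
\item[(ii)] Every nonconstant element of $\cP$ has a density. In particular, an element of $\cP$ that vanishes with positive probability is zero.
\item[(iii)] An element of $L^2(\zeta)$ lies in $\cP$ and has order at most $D$ if and only if, for every finite set of coordinates, it is almost surely a polynomial of degree at most $D$ in these coordinates, with coefficients depending on the others.
\item[(iv)] For $F\in\cH_m$,
\begin{equation}\label{eq:gamma}
\Gamma(F):=\sum_jr_j(\partial_jF)^2=\sum_{l<2m}\Big(m-\frac l2\Big)\Pi_l(F^2).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The space $\cP$ is an algebra, and the $L^2$ and $L^4$ norms are equivalent on elements of bounded order \citep[Chapters~5 and~6]{Jan}. We may therefore compute products by truncating the expansions. Since $\He_\kappa\He_{\kappa'}$ is $\He_{\kappa+\kappa'}$ plus terms of smaller weight, the components of top weight multiply as formal power series. These have no zero divisors, which proves (i). Part (ii) is due to \citet{Shi}. For (iii), expand in the Hermite polynomials of the chosen coordinates. For the converse, integrate against $\He_\kappa$ first in the coordinates on which it depends.

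For (iv), let $N=\sum_jr_j(\zeta_j\partial_j-\partial_j^2)$, which acts on $\cH_l$ as multiplication by $l$. For a polynomial $F$ in finitely many coordinates we have $N(F^2)=2F\,NF-2\Gamma(F)$, and this gives \eqref{eq:gamma}. The truncations of a general $F\in\cH_m$ converge in $L^4$, and their gradients converge in $L^2$, so the identity passes to the limit.
\end{proof}

\subsection{Stochastic representation}

Let $H$ be a separable infinite-dimensional real Hilbert space. For unit vectors $v\in H$, let $\zeta(v)=(\zeta_j(v))$ be a family of independent centered Gaussian fields with $\E\,\zeta_j(u)\zeta_j(v)=\ip uv^{r_j}$. Each $\zeta(v)$ is a copy of $\zeta$. By Mehler's formula,
\begin{equation}\label{eq:mehler}
\E\,F(\zeta(u))\,Q(\zeta(v))=\ip{F}{M_\rho Q},\qquad M_\rho:=\sum_m\rho^m\Pi_m,\quad\rho=\ip uv,
\end{equation}
for $F,Q\in L^2(\zeta)$. We use the following representation theorem.

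\begin{thm}[\citealp{Kal95}; see also \citealp{Kal05}, Chapter~8]\label{th:kal}
Let $X$ be a real process on $H^{\otimes n}$ that is almost surely linear and is continuous in probability. Suppose that $X\circ O^{\otimes n}$ has the same law as $X$ for every orthogonal operator $O$ on $H$. Then $X$ has the law of
$$
f\;\mapsto\;\sum_\pi\Big(\bigotimes_{B\in\pi}\eta_{|B|}\Big)(\alpha_\pi\otimes f).
$$
Here $\pi$ runs over the partitions of $\{1,\ldots,n\}$ into ordered blocks. The $\eta_r$ are independent isonormal processes on $H\otimes H^{\otimes r}$, and $\alpha=(\alpha_\pi)$ is an independent family of random elements $\alpha_\pi\in H^{\otimes\pi}$. The tensor product denotes the multiple Wiener--It\^o integral whose factor for $B$ acts on the slot $B$ of $\alpha_\pi$ and on the slots of $f$ listed in $B$.
\end{thm}

\begin{cor}\label{cor:kal}
Let $(X_v)$ be a process on the unit sphere of $H$ whose law is invariant under orthogonal operators, with $\E X_uX_v=\ip uv^n$. Then $(X_v)$ has the law of $(F_\alpha(\zeta(v)))$, where $F_\alpha\in\cH_n$ depends on a random element $\alpha$ independent of the fields $\zeta(\cdot)$.
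\end{cor}

\begin{proof}
The map $v^{\otimes n}\mapsto X_v$ preserves inner products, so it extends to a linear isometry from the symmetric tensors into $L^2$. Compose it with symmetrization and apply Theorem~\ref{th:kal}. For an orthonormal basis $(e_l)$ of $H$, the fields $\eta_r(e_l\otimes v^{\otimes r})$ are independent and have covariances $\ip uv^r$. They serve as the $\zeta_j(v)$ of weight $r$. Take $f=v^{\otimes n}$ and expand each $\alpha_\pi$ in this basis. The result is a series in Hermite products of weight $\sum_{B\in\pi}|B|=n$, with coefficients that do not depend on $v$.
\end{proof}

\section{Models with one conditional independence}\label{sec:main}

\begin{thm}\label{th:main}
Let a correlation model satisfy {\rm(A1)} and {\rm(A2)}. Suppose that for some $a,b\in(0,1)$ the trivariate member with
$$
\Sigma_{12}=a,\qquad\Sigma_{23}=b,\qquad\Sigma_{13}=ab
$$
satisfies $U_1\indep U_3\mid U_2$. Then the model is $\cN_p$, $\cX^+_{k,p}$ or $\cX^-_{k,p}$ for some integers $k,p\geq1$.
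\end{thm}

The converse is Proposition~\ref{prop:block} below. The proof of the theorem occupies this section.

\subsection{From conditional independence to Gaussian polynomials}

\begin{lem}\label{lem:spec}
Under the assumptions of Theorem~\ref{th:main}, the operators $P_m$ are mutually orthogonal projections, and $P_0$ projects onto the constants. In particular $T(\rho)T(\rho')=T(\rho\rho')$ for all $\rho,\rho'$, and $C_0$ is the independence copula.
\end{lem}

\begin{proof}
As in \citet{DNO}, the conditional independence gives
\begin{equation}\label{eq:chain}
T(a)T(b)=T(ab).
\end{equation}
Put $P_\infty=I-\sum_{m<\infty}P_m$ and $a^\infty=b^\infty=0$. A unit vector $f\in L^2(0,1)$ defines a probability measure $\nu_f(m)=\ip f{P_mf}$ on the compact set $\{0,1,\ldots,\infty\}$. For any probability measure $\nu$ on this set, let
$$
\Delta(\nu)=\frac12\sum_{l,m}\nu(l)\nu(m)(a^l-a^m)(b^l-b^m).
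$$
This is the covariance of $a^m$ and $b^m$ under $\nu$, and it is weakly continuous in $\nu$. Both sequences are strictly decreasing, so $\Delta(\nu)=0$ only if $\nu$ is a point mass. By \eqref{eq:chain},
\begin{equation}\label{eq:delta}
\Delta(\nu_f)=\ip{T(a)f}{T(b)f}-\ip f{T(a)f}\ip f{T(b)f}.
\end{equation}

Let $\lambda$ be in the spectrum of $T(a)$, and choose unit vectors $f_i$ with $T(a)f_i-\lambda f_i\to0$. Then $\Delta(\nu_{f_i})\to0$ by \eqref{eq:delta}. Any weak limit point of the $\nu_{f_i}$ is therefore a point mass at some $m$, and $\lambda=\lim\ip{f_i}{T(a)f_i}=a^m$. Thus the spectrum is countable, and $L^2(0,1)$ is the orthogonal sum of the eigenspaces of $T(a)$.

If $f$ is a unit eigenvector with eigenvalue $a^m$, where $m\leq\infty$, then $\Delta(\nu_f)=0$ and so $\nu_f$ is the point mass at $m$. Hence $P_lf=0$ for $l\neq m$, and $P_mf=f$. This shows that the $P_m$ are the spectral projections of $T(a)$. Finally, $T(a)f=f$ implies $\E(f(U_1)-f(U_2))^2=0$ under $C_a$. By (A1), $f$ is then constant.
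\end{proof}

\begin{lem}\label{lem:rep}
Under the assumptions of Theorem~\ref{th:main}, there are $n\geq1$, a continuous distribution function $\Psi$, and $F_\alpha\in\cH_n$ with $\alpha$ independent of $\zeta(\cdot)$, such that the following hold.
\begin{enumerate}
\item[(i)] If $v_1,\ldots,v_d$ are linearly independent unit vectors with Gram matrix $\Sigma$, then $\big(\Psi(F_\alpha(\zeta(v_i)))\big)_{i\leq d}\sim C_\Sigma$.
\item[(ii)] For almost every $\alpha$, the variable $F_\alpha$ has distribution function $\Psi$, and the isometry $J_\alpha f=f(\Psi(F_\alpha))$ from $L^2(0,1)$ onto $L^2(\sigma(F_\alpha))$ satisfies $\Pi_mJ_\alpha=J_\alpha P_m$ for all $m\geq0$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $h$ from (A2). Since $T(\rho)h$ is not constant, there is a least $n\geq1$ with $P_nh\neq0$. We have
$$
P_nh=\lim_{\rho\downarrow0}\rho^{-n}\big(T(\rho)h-P_0h\big)\quad\text{in }L^2,
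$$
so $g=P_nh/\|P_nh\|$ has a nondecreasing version. By Lemma~\ref{lem:spec}, $T(\rho)g=\rho^ng$ for all $|\rho|<1$.

We first turn $g$ into a random field. For distinct points $w_i$ of the open unit ball of $H$, the matrix with unit diagonal and off-diagonal entries $\ip{w_i}{w_j}$ is positive definite. By Kolmogorov's theorem, the corresponding copulas are the finite-dimensional laws of a process $(U_w)_{|w|<1}$. For $w\neq w'$ we have $\E g(U_w)g(U_{w'})=\ip w{w'}^n$. Hence for every unit vector $v$ the limit
$$
X_v=\lim_{s\uparrow1}g(U_{sv})
$$
exists in $L^2$. The process $(X_v)$ satisfies the assumptions of Corollary~\ref{cor:kal}, which provides $F_\alpha$.

Let $v_1,\ldots,v_d$ and $\Sigma$ be as in (i). For $s\in(0,1)$, let $(U,U')$ follow the member indexed by the positive definite matrix
$$
\begin{pmatrix}\Sigma&s\Sigma\\ s\Sigma&s^2\Sigma+(1-s^2)I\end{pmatrix}.
$$
Then $U\sim C_\Sigma$, the vector $U'$ has the law of $(U_{sv_i})_i$, and $\E(g(U_i)-g(U'_i))^2=2-2s^n$. Letting $s\uparrow1$ gives
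\begin{equation}\label{eq:law}
\big(g(U_i)\big)_{i\leq d}\overset{d}{=}\big(F_\alpha(\zeta(v_i))\big)_{i\leq d},\qquad U\sim C_\Sigma.
\end{equation}

Take $v_1\perp v_2$. The two variables on the right of \eqref{eq:law} are independent and identically distributed given $\alpha$. They are also independent unconditionally, because $C_0$ is the independence copula. So $\mathbb P(F_\alpha\leq x\mid\alpha)$ has variance zero for every $x$. Thus, for almost every $\alpha$, the distribution function of $F_\alpha$ is the distribution function $\Psi$ of $g(U_1)$. By Lemma~\ref{lem:poly}(ii), $\Psi$ is continuous. The nondecreasing function $g$ is therefore strictly increasing, and $\Psi(g(u))=u$. This proves (i). It also shows that $J_\alpha$ is an isometry onto $L^2(\sigma(F_\alpha))$.

By (i) and \eqref{eq:mehler}, $\E_\alpha\ip{J_\alpha f}{M_\rho J_\alpha f'}=\ip f{T(\rho)f'}$ for all $f,f'\in L^2(0,1)$. Write $T=T(1/2)$. Lemma~\ref{lem:spec} gives
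$$
\E_\alpha\|M_{1/2}J_\alpha f-J_\alpha Tf\|^2=\ip f{T(1/4)f}-2\|Tf\|^2+\|Tf\|^2=0.
$$
Applying this to a countable dense set of functions $f$, we get $M_{1/2}J_\alpha=J_\alpha T$ for almost every $\alpha$. Both $M_{1/2}$ and $T$ are self-adjoint, so $J_\alpha$ also intertwines their spectral projections at $2^{-m}$. These are $\Pi_m$ and $P_m$.
\end{proof}

\subsection{Two facts about Gaussian polynomials}

The first fact turns a measurable relation into an algebraic one. We use the polynomial form of L\"uroth's theorem \citep[Chapter~1]{Schi}: if $f,q\in\R[t]$ and $f$ is not constant, then the field $\R(f,q)$ is generated by one polynomial $s\in\R[t]$, and $f$ and $q$ are polynomials in $s$.

\begin{lem}\label{lem:luroth}
Let $F,Q\in\cP$, where $F$ is not constant and $Q$ is $\sigma(F)$-measurable. Then there are a $\sigma(F)$-measurable $R\in\cP$ and real polynomials $A,B$ such that $F=A(R)$ and $Q=B(R)$.
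\end{lem}

\begin{proof}
Write $Q=\phi(F)$ with $\phi$ a Borel function. Choose a coordinate $t$ on which $F$ depends, and let $\omega$ denote the other coordinates. For almost every $\omega$, the functions $F(\cdot,\omega)$ and $Q(\cdot,\omega)$ are polynomials, and $Q(t,\omega)=\phi(F(t,\omega))$ for almost every $t$. After replacing $F$ by $-F$ if necessary, we may assume that $F(\cdot,\omega)$ is unbounded above with positive probability. In particular $\mathbb P(F>x)>0$ for every $x$. Fix one $\omega$ with all these properties, and call the two polynomials $f$ and $q$.

By L\"uroth's theorem we have $f=A(s)$, $q=B(s)$ and $s=S(f,q)$. Here $A,B,s$ are real polynomials, and $S=S_1/S_2$ is a ratio of real polynomials in two variables with $S_2(f,q)\not\equiv0$. The relations
\begin{equation}\label{eq:rel}
S_2(x,y)\neq0,\qquad A(S(x,y))=x,\qquad B(S(x,y))=y
\end{equation}
hold at $(f(t),q(t))$ for all but finitely many $t$. The range of $f$ contains all large numbers, and $f$ maps null sets to null sets. So \eqref{eq:rel} holds at $(x,\phi(x))$ for almost every large $x$. Since $F$ has a density and is unbounded above, \eqref{eq:rel} holds at $(F,Q)$ with positive probability.

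It follows that $S_2(F,Q)$ is a nonzero element of $\cP$. Once denominators are cleared, the two equations say that two other elements of $\cP$ vanish with positive probability. By Lemma~\ref{lem:poly}(ii), all of \eqref{eq:rel} holds at $(F,Q)$ almost surely.

Put $R=S(F,Q)$. It is $\sigma(F)$-measurable, and it remains to show that $R\in\cP$. The polynomial $A$ is not constant and $A(R)=F$, so $|R|\leq c(1+|F|)$ for a constant $c$. Hence $R\in L^2$. As a function of any finite set of coordinates, $R$ is almost surely rational while $A(R)$ is a polynomial. If $R$ is written in lowest terms, its denominator then divides a power of its numerator, and so is constant. Thus $R$ is a polynomial in these coordinates, of degree at most the order of $F$. Lemma~\ref{lem:poly}(iii) gives $R\in\cP$.
\end{proof}

By a linear form of weight $p$ we mean a series $\sum_{j:\,r_j=p}c_j\zeta_j$ with square-summable coefficients.

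\begin{lem}\label{lem:quad}
Let $m\geq1$ and let $F\in\cH_m$ be nonzero, with $\Gamma(F)=\beta F+\gamma$ for constants $\beta,\gamma$. Then either $F$ is a linear form of weight $m$, or $m=2p$ is even and
$$
F=c\,(L_1^2+\cdots+L_k^2-k),
$$
where $c\neq0$, $1\leq k<\infty$, and $L_1,\ldots,L_k$ are orthonormal linear forms of weight $p$.
\end{lem}

\begin{proof}
Let $D$ be the order of $F$. Choose finitely many coordinates that carry a term of order $D$ in the expansion of $F$. Almost surely $F$ is a polynomial of degree $D$ in these coordinates, and one of its partial derivatives has degree $D-1$. The square of this derivative is at most $\beta F+\gamma$ everywhere. Hence $2(D-1)\leq D$, that is, $D\leq2$. If $D=1$ we are done.

If $D=2$, write
$$
F=\sum_{i,j}\Theta_{ij}(\zeta_i\zeta_j-\delta_{ij})+\sum_jc_j\zeta_j
$$
with $\Theta$ nonzero, symmetric and Hilbert--Schmidt. Since $F\in\cH_m$, we have $\Theta_{ij}=0$ unless $r_i+r_j=m$, and $c_j=0$ unless $r_j=m$. So at most one of the two terms in $\partial_jF=2(\Theta\zeta)_j+c_j$ is present. Put $\Lambda=\mathrm{diag}(r_j)$. Comparing the terms of orders two and one in $\Gamma(F)=\beta F+\gamma$ gives
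$$
4\,\Theta\Lambda\Theta=\beta\,\Theta,\qquad\beta c_j=0\quad\text{for all }j.
$$
The operator $\Theta\Lambda\Theta$ is nonzero and positive semidefinite. Therefore $\beta\neq0$, all $c_j$ vanish, and $\Theta$ is semidefinite. If $2r_j\neq m$ then $\Theta_{jj}=0$, and so row $j$ of $\Theta$ is zero. Thus $\Theta$ is supported on the coordinates of weight $p=m/2$, and $4p\,\Theta^2=\beta\,\Theta$. It follows that $\Theta$ is $\beta/(4p)$ times an orthogonal projection. The rank $k$ of this projection is finite because $\Theta$ is Hilbert--Schmidt.
\end{proof}

\subsection{Characterization of the Gaussian and chi-square models}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a value of $\alpha$ for which Lemma~\ref{lem:rep}(ii) holds, and write $F=F_\alpha$. The space $L^2(\sigma(F))$ is invariant under every $\Pi_l$. Let $m\geq1$ be least such that this space contains a nonzero element $F_0$ of $\cH_m$. By invariance,
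\begin{equation}\label{eq:min}
\deg R\geq m\quad\text{for every nonconstant $\sigma(F)$-measurable }R\in\cP.
\end{equation}
By Lemma~\ref{lem:poly}(i), a real polynomial of degree $e$ applied to such an $R$ gives an element of degree $e\deg R$.

Apply Lemma~\ref{lem:luroth} to $F$ and $F_0$, so that $F=A(R)$ and $F_0=B(R)$. By \eqref{eq:min} the polynomial $B$ has degree one. After an affine change of $R$, we get $F=A(F_0)$. In particular $\sigma(F_0)=\sigma(F)$.

Now let $Q\in\cP$ be any $\sigma(F)$-measurable element, and apply Lemma~\ref{lem:luroth} to $F_0$ and $Q$. By \eqref{eq:min} again, $F_0$ is an affine function of the resulting $R$. Hence $Q$ is a polynomial in $F_0$.

By \eqref{eq:gamma} and invariance, $\Gamma(F_0)$ is a $\sigma(F)$-measurable element of $\cP$ of degree less than $2m$. It is therefore an affine function of $F_0$, and Lemma~\ref{lem:quad} applies to $F_0$. In particular, $F_0$ is either normal or an affine image of a chi-square variable. In both cases its density is positive on an open interval and zero outside it.

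We claim that the degree $e$ of $A$ is one. Since $F\in\cH_n$, we have $n=em$, and $F$ is orthogonal to $1,F_0,\ldots,F_0^{e-1}$. So $A$ is an orthogonal polynomial of degree $e$ for the law of $F_0$, and it has $e$ simple zeros in the open interval above. If $e\geq2$, then $A$ maps two disjoint subintervals diffeomorphically onto the same neighborhood of zero. This is impossible, because $F_0$ is almost surely a function of $A(F_0)$. Thus $F$ is a multiple of $F_0$, and $m=n$.

So $F_\alpha$ has one of the two forms in Lemma~\ref{lem:quad}. Its distribution function $\Psi$ determines which form it has and, in the second case, determines $k$ and the sign of $c$. These features therefore do not depend on $\alpha$. Orthonormal linear forms of weight $p$, evaluated at $\zeta(v)$, are independent Gaussian fields with covariance $\ip uv^p$. By Lemma~\ref{lem:rep}(i), the model is $\cN_n$ in the first case and $\cX^\pm_{k,n/2}$ in the second.
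\end{proof}

\section{Graphs for correlation models}\label{sec:graphs}

\subsection{Partial correlation graphs and Markov properties}

For a graph $G$ on $V=\{1,\ldots,d\}$, let $\mathcal M(G)$ be the set of positive definite correlation matrices with $K_{ij}=0$ for all distinct nonadjacent $i,j$. Let $\mathcal M_+(G)$ be the subset on which all partial correlations are nonnegative, so that $K$ is an M-matrix. This subset corresponds to the positive partial correlation graphs of \citet{RZ}.

A distribution is Markov with respect to $G$ if $U_i\indep U_j\mid U_{V\setminus\{i,j\}}$ for all distinct nonadjacent $i,j$. Under (A1) this is equivalent to the global Markov property \citep[Section~3.2]{Lau}. A model is $G$-Markov if this holds for all $\Sigma\in\mathcal M(G)$.

\begin{prop}\label{prop:block}
The models $\cN_p$ and $\cX^\pm_{k,p}$ are correlation models satisfying {\rm(A1)} and {\rm(A2)}. They are $G$-Markov for every block graph $G$.
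\end{prop}

\begin{proof}
Consistency and (A1) are inherited from the Gaussian vectors. Condition (A2) follows from
$$
\E(Z_1\mid Z_2)=\rho^pZ_2,\qquad\E(|Z_1|^2-k\mid Z_2)=\rho^{2p}(|Z_2|^2-k).
$$
Let $G$ be a block graph, let $\Sigma\in\mathcal M(G)$, and let $i,j$ be nonadjacent. No cycle contains both $i$ and $j$. By Menger's theorem there is a partition $V=A\cup B\cup S$ with $i\in A$, $j\in B$, $|S|\leq1$, and no edge between $A$ and $B$. If $S$ is empty, then $Z_A\indep Z_B$. If $S=\{s\}$, then $\Sigma_{ll'}=\Sigma_{ls}\Sigma_{sl'}$ for $l\in A$ and $l'\in B$. The same relation holds for $\Sigma^{\circ p}$, so $Z_A\indep Z_B\mid Z_s$. This settles $\cN_p$.

The joint law of the $Z_l$ is invariant under a common orthogonal transformation of $\R^k$. So the conditional laws of $(|Z_l|)_{l\in A}$ and $(|Z_l|)_{l\in B}$ given $Z_s$ depend only on $|Z_s|$. Hence $U_A\indep U_B\mid U_S$ in the chi-square models too, which implies the required conditional independence.
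\end{proof}

\begin{thm}\label{th:graphs}
Let $G$ be a graph that is not a disjoint union of complete graphs. For a correlation model satisfying {\rm(A1)} and {\rm(A2)}, the following are equivalent.
\begin{enumerate}
\item[(i)] The model is $G$-Markov.
\item[(ii)] $C_\Sigma$ is Markov with respect to $G$ for every $\Sigma\in\mathcal M_+(G)$.
\item[(iii)] Either the model is $\cN_1$, or $G$ is a block graph and the model is $\cN_p$, $\cX^+_{k,p}$ or $\cX^-_{k,p}$ for some $k,p\geq1$.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{prop:block} and the usual Gaussian theory show that (iii) implies (i). Clearly (i) implies (ii). Assume (ii).

We first show that (ii) passes to induced subgraphs. For $\Sigma=I$, some pair of variables is conditionally independent given the rest. By exchangeability this holds for every pair, and by (A1) the variables are independent. So $C_0$ is the independence copula. Now let $(U',U_1,\ldots,U_M)$ follow the member indexed by $\Sigma'\oplus I_M$, where $\Sigma'$ is arbitrary. For bounded $\phi$, and bounded $f$ with mean zero, consistency gives
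$$
\E\,\phi(U')f(U_1)=\E\Big(\phi(U')\,\frac1M\sum_{l\leq M}f(U_l)\Big)=O(M^{-1/2}).
$$
The left side does not depend on $M$, so $U_1\indep U'$. Since $\Sigma'$ was arbitrary, induction gives $(U_1,\ldots,U_M)\indep U'$. If $G'$ is an induced subgraph of $G$ and $\Sigma'\in\mathcal M_+(G')$, then $\Sigma'\oplus I\in\mathcal M_+(G)$. The independent coordinates can be dropped from the conditioning sets, so (ii) holds for $G'$.

The graph $G$ has an induced path on three vertices. By Theorem~\ref{th:main}, the model is $\cN_p$ or $\cX^\pm_{k,p}$. It remains to show that it is $\cN_1$ when $G$ is not a block graph.

Take a shortest cycle of $G$ whose vertices do not form a clique. If it has no chord, it is an induced cycle of length at least four. If it has a chord, the chord splits it into two shorter cycles, and each of these spans a clique. The ends of the chord and two nonadjacent vertices of the cycle then induce a four-cycle with exactly one chord. In either case, label four consecutive vertices of the resulting cycle $1,2,3,4$, with $2$ and $4$ nonadjacent.

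Fix $q\in(0,1)$, put $x=\sqrt{q(1+q)/2}$, and let
\begin{equation}\label{eq:cycle}
\Sigma^*=\begin{pmatrix}1&x&q&x\\x&1&x&q\\q&x&1&x\\x&q&x&1\end{pmatrix}.
\end{equation}
Its eigenvalues $1-q$ and $1+q\pm2x$ are positive. The partial covariance of two opposite vertices is $q-2x^2/(1+q)=0$, and the regression coefficient of a vertex on each neighbor is $x/(1+q)>0$. So the inverse of $\Sigma^*$ is an M-matrix whose graph is the four-cycle.

For a longer cycle we subdivide the edge $\{1,4\}$. If $K_{14}=-c<0$, put $w=\sqrt c\,(e_1+e_4)$ and replace $K$ by
$$
\begin{pmatrix}K+ww^T&-w\\-w^T&1\end{pmatrix}.
$$
This is a positive definite M-matrix with Schur complement $K$, and its graph is a cycle with one more vertex. Repeating this step and rescaling, we obtain a correlation matrix in $\mathcal M_+$ of any longer cycle that has $\Sigma^*$ as a principal submatrix. In every case $\{1,3\}$ separates $2$ from $4$, so
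\begin{equation}\label{eq:ci}
U_2\indep U_4\mid(U_1,U_3)\qquad\text{under }C_{\Sigma^*}.
\end{equation}

Let $Z_1,\ldots,Z_4$ be the Gaussian vectors of Definition~\ref{def:list} for $\Sigma^*$. The conditional covariance of $Z_2$ and $Z_4$ given $(Z_1,Z_3)$ is $\tau I_k$, where
$$
\tau=q^p-\frac{2x^{2p}}{1+q^p}=q^p\left(1-\frac{((1+q)/2)^p}{(1+q^p)/2}\right).
$$
By convexity $\tau\geq0$, with equality only for $p=1$. Thus \eqref{eq:ci} excludes $\cN_p$ for $p\geq2$.

For the chi-square models, write $Z_2=W+\varepsilon_2$ and $Z_4=W+\varepsilon_4$, with
$$
W=\theta(Z_1+Z_3)+\sqrt\tau\,\varepsilon_0,\qquad\theta=\frac{x^p}{1+q^p}>0.
$$
Here $\varepsilon_0\sim N(0,I_k)$ and $\varepsilon_2,\varepsilon_4\sim N(0,(1-q^p)I_k)$ are independent of each other and of $(Z_1,Z_3)$. Let $\mathcal F=\sigma(|Z_1|,|Z_3|)$. Then
\begin{align*}
\cov(|Z_2|^2,|Z_4|^2\mid\mathcal F)&=\var(|W|^2\mid\mathcal F)\\
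&\geq\var\big(\E(|W|^2\mid Z_1,Z_3)\mid\mathcal F\big)=4\theta^4\var(\ip{Z_1}{Z_3}\mid\mathcal F).
\end{align*}
The pair $(Z_1,Z_3)$ has a positive density, so given $\mathcal F$ the inner product takes both signs with positive probability. The last variance is therefore positive, which contradicts \eqref{eq:ci}. Only $\cN_1$ remains.
\end{proof}

The proof shows that, under (A1) and (A2), two conditional independences characterize the nonparanormal model in all dimensions. One is the relation in Theorem~\ref{th:main} at a single $3\times3$ matrix. The other is \eqref{eq:ci} at a single matrix of the form \eqref{eq:cycle}.

\subsection{Positive dependence and tail dependence}

A vector is \emph{conditionally increasing} if each coordinate is stochastically increasing in every set of other coordinates. \citet{RZ} showed that a zero partial correlation in a transelliptical distribution means that the conditional Kendall's tau vanishes. They also showed that such a distribution is conditionally increasing only if its copula is Gaussian. The next result is a counterpart without ellipticity. Like theirs, it uses positive dependence to pass from a vanishing correlation to independence.

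\begin{cor}\label{cor:ci}
Let a correlation model satisfy {\rm(A1)} and {\rm(A2)}. Suppose that for one $3\times3$ matrix with positive entries and $K_{13}=0$, the copula $C_\Sigma$ is conditionally increasing and the conditional Kendall's tau of $(U_1,U_3)$ given $U_2$ is almost surely zero. Then the model is $\cN_p$, $\cX^+_{k,p}$ or $\cX^-_{k,p}$.
\end{cor}

\begin{proof}
Given $U_2$, the variable $U_1$ is stochastically increasing in $U_3$. So the conditional copula $C$ satisfies $C(u,v)\geq uv$ \citep{Leh}. Its Kendall's tau is
$$
4\int C\,dC-1\;\geq\;4\int uv\,dC-1\;=\;4\iint\big(C(u,v)-uv\big)\,du\,dv.
$$
If this vanishes, then $C(u,v)=uv$. Hence $U_1\indep U_3\mid U_2$, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{cor}\label{cor:tails}
Let a correlation model satisfy the assumptions of Theorem~\ref{th:main}. If $A,B\subset(0,1)$ have Lebesgue measure $\epsilon$, then under $C_\rho$
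$$
\mathbb P(U_1\in A,\,U_2\in B)\leq\epsilon^{2/(1+|\rho|)}.
$$
In particular, all bivariate tail dependence coefficients of the model are zero.
\end{cor}

\begin{proof}
By Theorem~\ref{th:main}, $U_1$ and $U_2$ are functions of standard Gaussian vectors with cross-covariance $\rho^pI_k$. Nelson's hypercontractive inequality \citep[Chapter~5]{Jan} gives $\E f(U_1)f'(U_2)\leq\|f\|_{1+|\rho|}\|f'\|_{1+|\rho|}$. Apply it to indicators.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{ex}[The chi-square models are not Gaussian]
Let $\rho\in(0,1)$. In $\cN_p$ the eigenfunctions of $T(\rho)$ are the Hermite polynomials in $Z_1$, with eigenvalues $\rho^{pl}$ for $l\geq 0$. In $\cX^\pm_{k,p}$ they are Laguerre polynomials in $|Z_1|^2$, with eigenvalues $\rho^{2pl}$. All these eigenvalues are simple. The leading nonconstant eigenfunction has a normal law in the first case and a skewed law in the second. So a chi-square model is not a reparametrization of the Gaussian copulas.
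\end{ex}

\begin{ex}[Condition (A1) is needed]
Let $U'$ follow $\cN_1$, let $\xi$ be an independent fair coin with values in $\{0,1\}$, and put $U_i=(\xi+U'_i)/2$. This is a correlation model, and it satisfies (A2) with $h$ the indicator of $(1/2,1)$. Each coordinate reveals $\xi$, so every zero partial correlation with a nonempty conditioning set is a conditional independence. The densities vanish on sets of positive measure, so the model is not in Definition~\ref{def:list}.
\end{ex}

\begin{ex}[Condition (A2) is needed]
Take the Gaussian vectors of Definition~\ref{def:list} with $k=2$ and $p=1$. Put $U_i=\phi(Z_i)$, where $\phi$ is a measure isomorphism from the Gaussian plane to $(0,1)$. This model satisfies (A1) and is $G$-Markov for every $G$. It is not in Definition~\ref{def:list}, because $\rho$ is a double eigenvalue of $T(\rho)$.
\end{ex}

\begin{ex}[The signs in Theorem~\ref{th:main} matter]\label{ex:signs}
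For $t\in[0,1]$ let
$$
\phi_t(\rho)=\tfrac12\big((1-t)\rho+\rho^2+t\rho^4\big),
$$
and assign to $\Sigma$ the Gaussian copula with correlations $\phi_t(\Sigma_{ij})$. By the Schur product theorem this is a correlation model. It satisfies (A1) and (A2), and it is not in Definition~\ref{def:list}. For $a=-1/2$ and $b=1/2$, the difference $\phi_t(ab)-\phi_t(a)\phi_t(b)$ equals $-3/64$ at $t=0$ and $9/1024$ at $t=1$. It vanishes for some $t$ in between, and for this $t$ we have $U_1\indep U_3\mid U_2$ at this one matrix.
\end{ex}

The models of Example~\ref{ex:signs} are also $G$-Markov for every disjoint union of complete graphs, since $\phi_t(0)=0$. This is why those graphs are left out of Theorem~\ref{th:graphs}.

\section{Discussion}

Elliptical graphical models gain robustness and tail dependence at the price of a weaker reading of the graph. Our results show that no other correlation model satisfying (A1) and (A2) can offer tail dependence without paying this price. If the graph is to express conditional independence, there is one way to leave the Gaussian copulas, through the chi-square models, and it works only on block graphs. Restricting attention to nonnegative partial correlations does not enlarge the list. To combine tail dependence with conditional independence one must drop one of our assumptions. Pair-copula constructions, for instance, drop closure under margins.

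Two questions remain open. Our proof needs the model in every dimension, and we do not know which further models appear when the dimension is bounded. Also, Theorem~\ref{th:main} starts from one conditional independence given one variable, while for larger separators we assume the Markov property on all of $\mathcal M_+(G)$. We do not know whether a single matrix with positive partial correlations on the edges of a chordless cycle of length at least four already forces the model to be $\cN_1$.

\begin{thebibliography}{99}

\bibitem[Baba et~al.(2004)]{BSS}
Baba, K., Shibata, R. and Sibuya, M. (2004). Partial correlation and conditional correlation as measures of conditional independence. \emph{Aust. N. Z. J. Stat.} \textbf{46}, 657--664.

\bibitem[B\'ardossy(2006)]{Bar}
B\'ardossy, A. (2006). Copula-based geostatistical models for groundwater quality parameters. \emph{Water Resour. Res.} \textbf{42}, W11416.

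\bibitem[Darsow et~al.(1992)]{DNO}
Darsow, W.~F., Nguyen, B. and Olsen, E.~T. (1992). Copulas and Markov processes. \emph{Illinois J. Math.} \textbf{36}, 600--642.

\bibitem[Finegold and Drton(2011)]{FD}
Finegold, M. and Drton, M. (2011). Robust graphical modeling of gene networks using classical and alternative $t$-distributions. \emph{Ann. Appl. Stat.} \textbf{5}, 1057--1080.

\bibitem[Janson(1997)]{Jan}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Joe(1996)]{Joe96}
Joe, H. (1996). Families of $m$-variate distributions with given margins and $m(m-1)/2$ bivariate dependence parameters. In \emph{Distributions with Fixed Marginals and Related Topics}, IMS Lecture Notes Monogr. Ser. \textbf{28}, 120--141.

\bibitem[Joe(1997)]{Joe97}
Joe, H. (1997). \emph{Multivariate Models and Dependence Concepts}. Chapman \& Hall.

\bibitem[Kallenberg(1995)]{Kal95}
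Kallenberg, O. (1995). Random arrays and functionals with multivariate rotational symmetries. \emph{Probab. Theory Related Fields} \textbf{103}, 91--141.

\bibitem[Kallenberg(2005)]{Kal05}
Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.

\bibitem[Krishnamoorthy and Parthasarathy(1951)]{KP}
Krishnamoorthy, A.~S. and Parthasarathy, M. (1951). A multivariate gamma-type distribution. \emph{Ann. Math. Statist.} \textbf{22}, 549--557.

\bibitem[Lauritzen(1996)]{Lau}
Lauritzen, S.~L. (1996). \emph{Graphical Models}. Oxford University Press.

\bibitem[Lehmann(1966)]{Leh}
Lehmann, E.~L. (1966). Some concepts of dependence. \emph{Ann. Math. Statist.} \textbf{37}, 1137--1153.

\bibitem[Liu et~al.(2012)]{LHZ}
Liu, H., Han, F. and Zhang, C.-H. (2012). Transelliptical graphical models. In \emph{Advances in Neural Information Processing Systems} \textbf{25}.

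\bibitem[Liu et~al.(2009)]{LLW}
Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. \emph{J. Mach. Learn. Res.} \textbf{10}, 2295--2328.

\bibitem[Mazet(1997)]{Maz}
Mazet, O. (1997). Classification des semi-groupes de diffusion sur $\R$ associ\'es \`a une famille de polyn\^omes orthogonaux. In \emph{S\'eminaire de Probabilit\'es XXXI}, Lecture Notes in Math. \textbf{1655}, 40--53.

\bibitem[Nourdin and Peccati(2009)]{NP}
Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields} \textbf{145}, 75--118.

\bibitem[Quessy et~al.(2016)]{QRT}
Quessy, J.-F., Rivest, L.-P. and Toupin, M.-H. (2016). On the family of multivariate chi-square copulas. \emph{J. Multivariate Anal.} \textbf{152}, 40--60.

\bibitem[Rossell and Zwiernik(2020)]{RZ}
Rossell, D. and Zwiernik, P. (2020). Dependence in elliptical partial correlation graphs. arXiv:2004.13779.

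\bibitem[Royen(1994)]{Roy}
Royen, T. (1994). On some multivariate gamma-distributions connected with spanning trees. \emph{Ann. Inst. Statist. Math.} \textbf{46}, 361--371.

\bibitem[Rudin(1959)]{Rud}
Rudin, W. (1959). Positive definite sequences and absolutely monotonic functions. \emph{Duke Math. J.} \textbf{26}, 617--622.

\bibitem[Schinzel(2000)]{Schi}
Schinzel, A. (2000). \emph{Polynomials with Special Regard to Reducibility}. Cambridge University Press.

\bibitem[Schoenberg(1942)]{Sch}
Schoenberg, I.~J. (1942). Positive definite functions on spheres. \emph{Duke Math. J.} \textbf{9}, 96--108.

\bibitem[Shigekawa(1980)]{Shi}
Shigekawa, I. (1980). Derivatives of Wiener functionals and absolute continuity of induced measures. \emph{J. Math. Kyoto Univ.} \textbf{20}, 263--289.

\bibitem[St\"ober et~al.(2013)]{SJC}
St\"ober, J., Joe, H. and Czado, C. (2013). Simplified pair copula constructions: limitations and extensions. \emph{J. Multivariate Anal.} \textbf{119}, 101--118. arXiv:1205.4844.

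\bibitem[Vogel and Fried(2011)]{VF}
Vogel, D. and Fried, R. (2011). Elliptical graphical modelling. \emph{Biometrika} \textbf{98}, 935--951.

\end{thebibliography}

\end{document}
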